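# Exponential Lower Bounds for Uniform Jacobian Consistency of Equivariant Smoothing Functions on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Sun and Xiu estimated how fast the Jacobian of a smoothed projection onto a symmetric cone approaches the Clarke generalized Jacobian. Their estimate depends on the point. We study the worst case over all points, allowing the generalized Jacobian to be taken anywhere within distance $\delta$. Let $r$ be the largest rank of an irreducible factor of the cone. For every Chen-Mangasarian function with a symmetric kernel we determine the worst-case error exactly. For the CHKS function with parameter $\mu$, it is asymptotic to $(\mu/\delta)^{2/(2r-1)}$ as $\mu/\delta\to0$. For $r\ge2$ and $0<\eta\le1/64$, any smoothing that commutes with the Jordan automorphisms and has error at most $\eta$ has a Jacobian with Lipschitz constant at least $2^{-11}(5\eta)^{1-r}/\delta$, while $6\eta^{1-r}/\delta$ suffices. Without the symmetry assumption we prove a lower bound of order $1/(\eta\delta)$, which is sharp for second-order cones.

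**Keywords:** Symmetric cone complementarity problem; Jacobian consistency; Chen-Mangasarian smoothing function; Clarke generalized Jacobian; Lower bound.

**AMS Subject Classification:** 49J52, 65K05, 90C33

**Abbreviated Title:** Uniform Jacobian Consistency on Symmetric Cones

## 1 Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$, and let $F:\mathcal J\to\mathcal J$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for $x,y\in K$ with $y=F(x)$ and $\langle x,y\rangle=0$. In terms of the metric projection $P_K$, it is the equation

$$H_{NR}(x,y):=\begin{pmatrix}x-P_K(x-y)\\ F(x)-y\end{pmatrix}=0.\tag{1.1}$$

Smoothing Newton methods replace $P_K$ by a continuously differentiable map $\Pi_\mu$. Their local analysis often rests on *Jacobian consistency*: for each $z$, the distance from $\nabla\Pi_\mu(z)$ to the Clarke generalized Jacobian $\partial P_K(z)$ tends to zero with $\mu$.

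This property is due to Chen, Qi and Sun [6]. Quantitative versions were given by Kanzow and Pieper [13] for the orthant, by Hayashi, Yamashita and Fukushima [11] for second-order cones, and by Kong, Sun and Xiu [14, Theorems 4.10 and 5.3] for all symmetric cones. The last result is the closest to ours. Its bound deteriorates when $z$ has a small nonzero eigenvalue. The theory of gradient consistency [2, 5] lets $z$ vary with $\mu$, but is qualitative. The set $\partial P_K(z)$ itself is described in [8, 15, 17]. We know of no earlier rate that is uniform in $z$, apart from the elementary case of the orthant.

A uniform estimate has to let the base point move. Indeed, $\nabla P_K(te)$ jumps from $0$ to $I$ at $t=0$, where $e$ is the identity element. So no continuous operator field is uniformly closer than $1/2$ to $\partial P_K$, and the constant field $I/2$ already achieves $1/2$. For an operator field $A$ on $\mathcal J$ and $\delta>0$ we therefore put

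$$E(A,\delta):=\sup_{z\in\mathcal J}\ \min\{\|A(z)-V\|:\ V\in\partial P_K(z'),\ \|z'-z\|_\infty\le\delta\}.\tag{1.2}$$

This measures approximation in graph, as in Cellina [3].

We show that $E$ is governed by the largest rank $r$ of a simple ideal of $\mathcal J$. For each Chen-Mangasarian function with a symmetric kernel and each $\eta\in(0,1/2)$, we find the least $\delta$ with $E(\nabla\Pi_\mu,\delta)\le\eta$. For the Chen-Harker-Kanzow-Smale (CHKS) kernel $g(t)=(t+\sqrt{t^2+4})/2$, the result is the identity

$$E(\nabla\Pi_\mu,\delta)=\frac1{1+g(\delta/\mu)^{2/(2r-1)}}.\tag{1.3}$$

With $\mu/\delta=10^{-16}$, this is about $10^{-32}$ on an orthant and $2\cdot10^{-11}$ on a product of second-order cones. On the $100\times100$ semidefinite cone it exceeds $0.4$.

The loss is shared by all continuously differentiable maps that commute with the automorphisms of $\mathcal J$. For $r\ge2$ and $0<\eta\le1/64$, the least value of $\delta\operatorname{Lip}(\nabla\Pi)$ over such maps with $E(\nabla\Pi,\delta)\le\eta$ lies between

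$$2^{-11}(5\eta)^{1-r}\qquad\text{and}\qquad6\eta^{1-r}.$$

For maps without symmetry we obtain a lower bound of order $1/\eta$. This settles $r=2$, and the exponent for such maps remains open when $r\ge3$. For operator fields that need not be Jacobians, $r\log(1/\eta)$ suffices. All these results concern approximation in operator norm, and we make no claim about iteration counts.

Section 2 collects the facts we need. Section 3 treats the Chen-Mangasarian class, and Section 4 treats general smoothing functions. Section 5 carries the estimates over to the regularized system of [14].

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\|\cdot\|$ denotes both its norm and the induced operator norm. Lipschitz constants refer to these norms. We write $\|x\|_\infty$ for the largest modulus of an eigenvalue of $x$, and $\nabla\Pi$ for the derivative of $\Pi$. Since the elements of $\partial P_K(z)$ are symmetric, transposing the derivative does not change (1.2).

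## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

The standard facts below are in [9, Chapters II-IV]. Let $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$. Then $\|L(x)\|=\|x\|_\infty$ and

$$\langle x,Q(y)x\rangle=2\|x\circ y\|^2-\langle x^2,y^2\rangle=\langle y,Q(x)y\rangle.\tag{2.1}$$

For an idempotent $p$, possibly zero, $Q(p)$ is the orthogonal projector onto the subalgebra $\mathcal J(p):=\{x:p\circ x=x\}$. If $c$ is a primitive idempotent, then $Q(c)x=\langle c,x\rangle c$. Hence (2.1) gives

$$\|Q(p)c\|=\langle p,c\rangle.\tag{2.2}$$

A Jordan frame $c_1,\dots,c_r$ gives the Peirce decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$, with orthogonal projectors $P_{ij}$. We call the numbers $w_{ij}=w_{ji}$ the *coefficients* of the operator $\sum_{i\le j}w_{ij}P_{ij}$. For $i\ne j$ and $h,h'\in J_{ij}$,

$$h\circ h'=\tfrac12\langle h,h'\rangle(c_i+c_j).\tag{2.3}$$

If $\mathcal J$ is simple, every $J_{ij}$ is nonzero.

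The projection, its generalized Jacobian and all Löwner operators split over the simple ideals. Thus our upper bounds can be proved one ideal at a time. For the lower bounds, restrict the given map to a simple ideal of rank $r$ and project its values onto that ideal. This increases neither $E$ nor differences of Jacobians, and it preserves commutation with automorphisms. **In the proofs we therefore assume that $\mathcal J$ is simple of rank $r$**, and the lemmas are stated for that case.

The next fact is classical and underlies Hirzebruch's min-max theorem [12]. We include a short proof.

**Lemma 2.1** *A sum of $m$ primitive idempotents has at most $m$ nonzero eigenvalues. If the ranks of two idempotents $p,q$ add up to more than $r$, then $\mathcal J(p)\cap\mathcal J(q)$ contains a primitive idempotent.*

**Proof.** Let $c$ be primitive and $x\in\operatorname{int}K$. The operator $Q(x^{-1/2})$ preserves the extreme rays of $K$, so
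$$\det(x+tc)=\det x\cdot\det\big(e+tQ(x^{-1/2})c\big)$$
is affine in $t$. As $\det$ is a polynomial, the same holds for all $x$. For primitive $u_1,\dots,u_m$ with $m<r$, the polynomial $\det(t_0e+\sum t_iu_i)$ is thus homogeneous of degree $r$ and affine in each of $t_1,\dots,t_m$. It is divisible by $t_0^{r-m}$, which proves the first claim.

It follows that $(e-p)+(e-q)$ has a zero eigenvalue. A corresponding primitive idempotent is orthogonal to both $e-p$ and $e-q$, so it lies in $\mathcal J(p)\cap\mathcal J(q)$. □

As for matrices, the lemma implies that the ordered eigenvalues are 1-Lipschitz with respect to $\|\cdot\|_\infty$.

### 2.2 Jacobians of Löwner operators and of the projection

For $z=\sum\lambda_ic_i$ and a scalar function $g$, write $g(z)=\sum g(\lambda_i)c_i$. If $g$ is continuously differentiable near the $\lambda_i$, the Jacobian of this Löwner operator at $z$ has coefficients

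$$[\lambda_i,\lambda_j]_g=\frac{g(\lambda_i)-g(\lambda_j)}{\lambda_i-\lambda_j},\tag{2.4}$$

read as $g'(\lambda_i)$ when $\lambda_i=\lambda_j$. See [18] or [14, Theorem 2.5]. By (2.4) and approximation, a Löwner operator has the same Lipschitz constant as its scalar function. We write $[\cdot,\cdot]_+$ for the divided difference of $t_+=\max\{t,0\}$.

By [14, Theorem 2.10], each $V\in\partial P_K(z')$ is a convex combination of operators $\sum v_{ij}P_{ij}$ formed in Jordan frames of $z'$. Here $0\le v_{ij}\le1$, and $v_{ij}=[\lambda_i',\lambda_j']_+$ unless both eigenvalues $\lambda_i',\lambda_j'$ of $z'$ are zero.

Let $p_-,p_0,p_+$ be the spectral idempotents of $z'$ for its negative, zero and positive eigenvalues. Put

$$N:=Q(p_-+p_0)-Q(p_0).$$

This is the orthogonal projector onto $\mathcal J(e-p_+)\cap\mathcal J(e-p_-)^\perp$. Comparing coefficients in each frame, we obtain

$$VN=NV=0,\qquad Q(p_+)\preceq V\preceq I-Q(p_-),\qquad L(|z'|)V=L(P_K(z')).\tag{2.5}$$

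Moreover $I-V\in\partial P_K(-z')$, because $P_K(z)-P_K(-z)=z$.

The minimum in (1.2) is attained, since $\partial P_K$ is bounded and has closed graph. Given $A$, $\delta$ and $\eta$, we call $(z',V)$ a *match* for $z$ if
$$\|z'-z\|_\infty\le\delta,\qquad V\in\partial P_K(z'),\qquad\|A(z)-V\|\le\eta.$$
Thus $E(A,\delta)\le\eta$ exactly when every point has a match.

## 3 Chen-Mangasarian Smoothing Functions

By a *symmetric kernel* we mean a continuously differentiable convex function $g$ with

$$\lim_{t\to-\infty}g(t)=0,\qquad g(t)-g(-t)=t.\tag{3.1}$$

These are the hypotheses of [14, Theorem 4.10], except that $g'$ may take the values $0$ and $1$. The Chen-Mangasarian smoothing [4] of $P_K$ is $\Pi_\mu(z)=\mu g(z/\mu)$.

The function $g'$ is a continuous distribution function, and

$$[\alpha,\beta]_g=\int_0^1g'(u\alpha+(1-u)\beta)\,du=\int[\alpha-\tau,\beta-\tau]_+\,dg'(\tau).\tag{3.2}$$

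In particular $[\alpha,\beta]_g$ lies in $[0,1]$ and is nondecreasing in each argument. By (3.1),

$$[\alpha,\beta]_g+[-\alpha,-\beta]_g=1.\tag{3.3}$$

### 3.1 A min-max inequality

When $z$ has several eigenvalues smaller than $\delta$, the Jordan frame of a nearby point $z'$ can be very different from that of $z$. The following bound depends only on the inertia of $z'$.

**Lemma 3.1** *Let $W=\sum_{i\le j}w_{ij}P_{ij}$, with $w_{ij}$ nondecreasing in each index. Let $z'\in\mathcal J$ have $a$ negative and $b$ positive eigenvalues, and let $V\in\partial P_K(z')$.*

*(i) If $a\ge1$, then $\|W-V\|\ge w_{a,r-b}$.*

*(ii) If $b\ge1$, then $\|W-V\|\ge1-w_{a+1,r-b+1}$.*

**Proof.** (i) Put $q=c_a+\dots+c_r$ and $p=c_{r-b}+\dots+c_r$. Since $a\le r-b$, we have $\mathcal J(p)\subseteq\mathcal J(q)$. Lemma 2.1 provides primitive idempotents

$$u\in\mathcal J(p_-)\cap\mathcal J(q),\qquad v\in\mathcal J(e-p_+)\cap\mathcal J(p).$$

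Let $\hat e$ be the spectral idempotent of $u+v$ for its nonzero eigenvalues. It has rank at most two, and

$$u,v\in\mathcal J(\hat e)\subseteq\mathcal J(e-p_+)\cap\mathcal J(q).$$

If $\hat e$ has rank one, set $h=u=v$. Otherwise $\dim\mathcal J(\hat e)\ge3$, and we choose a unit vector $h\in\mathcal J(\hat e)$ orthogonal to $\hat e-u$ and $\hat e-v$. In a frame beginning with $u,\hat e-u$, this vector belongs to $J_{11}\oplus J_{12}$. So in both cases $h\perp\mathcal J(e-u)$, and likewise $h\perp\mathcal J(e-v)$.

Now $\mathcal J(e-p_-)\subseteq\mathcal J(e-u)$. Hence $Nh=h$, and $Vh=0$ by (2.5). Also $\mathcal J(e-p)\subseteq\mathcal J(e-v)$. In the frame of $W$ this gives

$$h\in\mathcal J(q)\cap\mathcal J(e-p)^\perp=\bigoplus_{a\le i\le j,\ j\ge r-b}J_{ij}.$$

Therefore $\langle h,(W-V)h\rangle=\langle h,Wh\rangle\ge w_{a,r-b}$.

(ii) Apply (i) to $-z'$, $I-V$ and $I-W$, with the frame in reverse order. □

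### 3.2 The exact consistency radius

Fix $0<\eta<1/2$, and let $t_1$ be the least $t>0$ with $g'(-t)=\eta$. Then $\eta<g'<1-\eta$ on $(-t_1,t_1)$.

The convex function $\phi(t)=g(t)-\eta t$ tends to $+\infty$ in both directions. It attains its minimum at $-t_1$ and is strictly increasing to the right of that point. So for each $t>0$ there is a unique $\omega(t)>t_1$ with $\phi(-\omega(t))=\phi(t)$. The function $\omega$ is continuous and increasing, and for $s,t>0$,

$$[t,-s]_g\le\eta\iff s\ge\omega(t).\tag{3.4}$$

Since $[t,-t]_g=1/2$, we have $\omega(t)>t$. Define $t_{k+1}=\omega(t_k)$ for $k\ge1$.

**Theorem 3.2** *Let $g$ be a symmetric kernel, let $0<\eta<1/2$, and let $\mu,\delta>0$. Then*

$$E(\nabla\Pi_\mu,\delta)\le\eta\iff\delta\ge\mu t_r.$$

**Proof.** By positive homogeneity of $P_K$ we may take $\mu=1$.

*Sufficiency.* Let $z=\sum\lambda_ic_i$ with $|\lambda_1|\le\dots\le|\lambda_r|$. Let $k\ge0$ be the largest index such that $|\lambda_i|<t_i$ for all $i\le k$. Then $|\lambda_j|\ge t_{k+1}$ for all $j>k$. Put $z'=\sum_{j>k}\lambda_jc_j$, so that $\|z'-z\|_\infty\le t_r$.

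For $\tau\notin\{\lambda_1,\dots,\lambda_k\}$, the limit

$$V_\tau=\lim_{s\downarrow0}\nabla P_K\Big(z'+s\sum_{i\le k}(\lambda_i-\tau)c_i\Big)$$

exists by (2.4) and belongs to $\partial P_K(z')$. The probability measure $dg'$ has no atoms, so $V=\int V_\tau\,dg'(\tau)$ also belongs to $\partial P_K(z')$. We compare its coefficients $v_{ij}$ with $w_{ij}=[\lambda_i,\lambda_j]_g$.

- If $i,j\le k$, then $v_{ij}=w_{ij}$ by (3.2).
- If $i\le k<j$ and $\lambda_j<0$, then $v_{ij}=0$ and $0\le w_{ij}\le[t_k,-t_{k+1}]_g=\eta$.
- If $i,j>k$ and both eigenvalues are negative, then $v_{ij}=0$ and $0\le w_{ij}\le g'(-t_1)=\eta$.
- In the two preceding cases with the signs reversed, $v_{ij}=1$ and $1-\eta\le w_{ij}\le1$ by (3.3).
- If $i,j>k$, $\lambda_i=s>0$ and $\lambda_j=-t<0$, then $v_{ij}=s/(s+t)$. Since $s,t\ge t_1$,
$$|w_{ij}-v_{ij}|=\frac{|g(-s)-g(-t)|}{s+t}\le\eta.$$

Hence $(z',V)$ is a match for $z$.

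*Necessity.* Let $\delta<t_r$. By continuity of $\omega$, we can choose $0<s_1<\dots<s_r$ with

$$s_1<t_1,\qquad s_{k+1}<\omega(s_k),\qquad s_r>\delta.$$

Let $z$ have the eigenvalues $-s_r,\ s_{r-1},\ -s_{r-2},\dots$, with alternating signs. We now number them in increasing order:

$$\lambda_1=-s_r,\quad\lambda_r=s_{r-1},\quad\lambda_2=-s_{r-2},\quad\lambda_{r-1}=s_{r-3},\ \dots$$

Suppose $i+j\in\{r+1,r+2\}$. Then either $\lambda_i,\lambda_j$ are neighbours in the alternating list, or $i=j$ and $|\lambda_i|=s_1$. By (3.4), $\eta<[s_k,-s_{k+1}]_g\le1/2$. Together with (3.3) and $s_1<t_1$, this shows that the coefficients of $W=\nabla\Pi_1(z)$ satisfy

$$\eta<w_{ij}<1-\eta\qquad\text{whenever } i+j\in\{r+1,r+2\}.$$

By monotonicity, $w_{ij}>\eta$ for $i+j\ge r+1$, and $w_{ij}<1-\eta$ for $i+j\le r+2$.

Suppose that $(z',V)$ is a match for $z$, with $a$ negative and $b$ positive eigenvalues. Lemma 3.1 gives

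$$a\ge1\ \Longrightarrow\ b\ge a,\qquad\qquad b\ge1\ \Longrightarrow\ a\ge b+1.$$

Thus $a=b=0$, that is, $z'=0$. This contradicts $\|z\|_\infty=s_r>\delta$. □

### 3.3 Rates

Put $\rho=(1-\eta)/\eta$. The equation $\phi(-t_{k+1})=\phi(t_k)$ can be written as

$$\frac{t_{k+1}}{\rho^k}-\frac{t_k}{\rho^{k-1}}=\frac{g(-t_k)-g(-t_{k+1})}{\eta\rho^k}.$$

The numerators are nonnegative and $\eta\rho^k\ge1/2$. Summing over $k$ gives

$$\rho^{r-1}t_1\le t_r\le\rho^{r-1}\big(t_1+2g(-t_1)\big).\tag{3.5}$$

**Corollary 3.3** *Write $E=E(\nabla\Pi_\mu,\delta)$.*

*(i) For the CHKS kernel, $t_r=\rho^{r-1/2}-\rho^{1/2-r}$, and (1.3) holds for all $\mu,\delta>0$.*

*(ii) For $g(t)=\log(1+\exp t)$, fixed $r\ge2$ and $\mu/\delta\to0$,*
$$E\sim\Big(\frac{\mu\log(\delta/\mu)}{(r-1)\delta}\Big)^{1/(r-1)}.$$

*(iii) Fix any symmetric kernel. Let $r\to\infty$ with $r^{-1}\log(\delta/\mu)\to\kappa$. If $0<\kappa<\infty$, then $E\to1/(1+\exp\kappa)$. If $\kappa=0$, then $\liminf E\ge1/2$.*

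**Proof.** The CHKS kernel satisfies $g(2\sinh\alpha)=\exp\alpha$, so

$$[2\sinh\alpha,2\sinh\beta]_g=\frac1{1+\exp(-\alpha-\beta)}.\tag{3.6}$$

Hence $t_k=2\sinh((k-\frac12)\log\rho)$. The condition $\delta\ge\mu t_r$ becomes $g(\delta/\mu)\ge\rho^{r-1/2}$, and solving for $\eta$ proves (i).

In (ii) we have $t_1=\log\rho$ and $g(-t_1)\le1/\rho$. So (3.5) gives $t_r\sim\rho^{r-1}\log\rho$ as $\eta\to0$, and inverting this relation proves the claim.

For (iii), note that $r^{-1}\log t_r\to\log\rho$ for each fixed $\eta$ by (3.5), and apply Theorem 3.2. □

**Remark 3.1** By (3.2), $\nabla\Pi_\mu(z)=\int\nabla P_K(z-\mu\tau e)\,dg'(\tau)$. If $dg'$ is supported in $[-1,1]$, this operator lies in the convex hull of the Jacobians at points within distance $\mu$, whatever the rank. Theorem 3.2 therefore separates approximation in graph from its convexified version, in the sense of Goldstein [10], by a factor exponential in $r$. For stationary points of Lipschitz functions, the corresponding two notions were separated by Kornowski and Shamir [16].

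**Remark 3.2** Spectra in geometric progression are a classical source of examples for the operator absolute value, see [7]. Here the progression alternates in sign, and it serves to force the inertia of $z'$.

## 4 General Smoothing Functions

### 4.1 Equivariant maps

We call $\Pi:\mathcal J\to\mathcal J$ *equivariant* if it commutes with every automorphism of the algebra. For real symmetric matrices this means $\Pi(UzU^T)=U\Pi(z)U^T$ for all orthogonal $U$. The class contains all Löwner operators, the nonseparable spectral operators on symmetric matrices studied in [8], and the convolution of $P_K$ with any radial mollifier.

Let $\Pi$ be equivariant and continuously differentiable. Fix a frame, and let $z=\sum\lambda_ic_i$. The automorphisms $Q(e-2c_i)$ fix $z$, so they fix $\Pi(z)$. Hence $\Pi(z)=\sum f_i(\lambda)c_i$.

For $i\ne j$ and $h\in J_{ij}$, the commutator $D=[L(c_i),L(h)]$ is a derivation, and $Dz=\frac14(\lambda_j-\lambda_i)h$. Equivariance under $\exp(tD)$ gives $\nabla\Pi(z)Dz=D\Pi(z)$. Consequently

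$$\nabla\Pi(z)h=w_{ij}(\lambda)h\quad(h\in J_{ij}),\qquad(\lambda_i-\lambda_j)\,w_{ij}(\lambda)=f_i(\lambda)-f_j(\lambda).\tag{4.1}$$

This holds first for $\lambda_i\ne\lambda_j$. By continuity it holds for all $\lambda$, with continuous functions $w_{ij}$.

The $w_{ij}$ need not be monotone, so we need a substitute for Lemma 3.1. Given $z'$, call $c_i$ *negative* if $\langle c_i,p_-\rangle\ge3/4$ and *positive* if $\langle c_i,p_+\rangle\ge3/4$. No $c_i$ is both.

**Lemma 4.1** *Let $V\in\partial P_K(z')$ and $\|W-V\|\le\eta$, where $\eta>0$. Suppose that $W$ acts on $J_{ij}$, $i\ne j$, as multiplication by $w$.*

*(i) If $c_i$ is negative and $w\ge3\eta$, then $c_j$ is positive.*

*(ii) If $c_i$ is positive and $1-w\ge3\eta$, then $c_j$ is negative.*

**Proof.** For $y\in\mathcal J$, write $y_i=\langle y,c_i\rangle$ and $y_{ij}=P_{ij}y$. If $y\in K$, its projection onto $\mathcal J(c_i+c_j)$ also lies in $K$, and so $\|y_{ij}\|^2\le2y_iy_j$.

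Let $h\in J_{ij}$ be a unit vector. By (2.3), $Q(h)$ maps $c_i$ to $c_j/2$, $c_j$ to $c_i/2$, and $h'\in J_{ij}$ to $\langle h,h'\rangle h-h'/2$. It vanishes on $\mathcal J(c_i+c_j)^\perp$. Hence (2.1) gives

$$\langle h,Q(y)h\rangle=y_iy_j+\langle y_{ij},h\rangle^2-\tfrac12\|y_{ij}\|^2.$$

Abbreviate $p=p_-$, $n=p_0$ and $q=p+n$. Choose $h$ so that $p_{ij}=\alpha h$ for some $\alpha\in\mathbb R$, and put $\beta=\langle n_{ij},h\rangle$. Then $\beta^2\le2n_in_j$, and

$$\|Nh\|^2=q_iq_j-n_in_j+\tfrac12\alpha^2+\alpha\beta\ \ge\ q_iq_j-2n_in_j\ \ge\ (p_i-n_i)q_j.$$

In case (i), $p_i\ge3/4$ and $n_i\le1/4$, so $\|Nh\|^2\ge q_j/2$. On the other hand $NV=0$, so

$$w\|Nh\|=\|N(W-V)h\|\le\eta.$$

Thus $q_j\le2/9$, and $\langle c_j,p_+\rangle\ge7/9$. Part (ii) follows by passing to $-z'$, $I-V$ and $I-W$. □

The next theorem does not assume that $\Pi$ is monotone or a gradient, and it needs no bound on $\Pi-P_K$.

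**Theorem 4.2** *Let $r\ge2$ and $0<\eta\le1/64$. Let $\Pi$ be equivariant and continuously differentiable, with $E(\nabla\Pi,\delta)\le\eta$. Then there are $z,\tilde z\in\mathcal J$ with*

$$\|z-\tilde z\|\le128\,\delta\,(5\eta)^{r-1},\qquad\|\nabla\Pi(z)-\nabla\Pi(\tilde z)\|\ge\frac1{16}.$$

*In particular, $\delta\operatorname{Lip}(\nabla\Pi)\ge2^{-11}(5\eta)^{1-r}$.*

**Proof.** Put $\theta=3\eta$. Since every point has a match and $0\preceq V\preceq I$,

$$-\eta\le w_{ij}(\lambda)\le1+\eta\qquad\text{for all }\lambda\text{ and }i\ne j.\tag{4.2}$$

*Step 1: choice of the point.* For $s\in[0,1]^{r-1}$, define

$$\lambda_0=7\delta,\qquad\lambda_1=-7\delta,\qquad\lambda_{j+1}=\lambda_j+s_j(\lambda_{j-1}-\lambda_j)\quad(1\le j<r),$$

and let $z=\sum_{i=1}^r\lambda_ic_i$. The number $\lambda_0$ is auxiliary. Put

$$m_j(s)=\begin{cases}w_{j,j+1}(\lambda),&j\text{ odd},\\1-w_{j,j+1}(\lambda),&j\text{ even}.\end{cases}$$

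Consider the map sending $s$ to the projection of $(s_j+\theta-m_j(s))_j$ onto the cube. By Brouwer's theorem it has a fixed point $s$, and there

$$s_j<1\ \Rightarrow\ m_j\ge\theta,\qquad\qquad s_j>0\ \Rightarrow\ m_j\le\theta.\tag{4.3}$$

Fix this $s$, the point $z$, and a match $(z',V)$ for $z$. Note that $\|z'\|_\infty\le8\delta$.

*Step 2: the signs alternate.* We show by induction that $0<s_j<1$ and $m_j=\theta$ for all $j<r$, and that $c_j$ is negative for odd $j\le r$ and positive for even $j\le r$.

If $\lambda_i=-7\delta$, then
$$-6\delta\ge\langle c_i,z'\rangle\ge-8\delta\langle c_i,p_-\rangle,$$
so $c_i$ is negative. In particular $c_1$ is negative.

Suppose that $s_1=1$, so that $\lambda_2=7\delta$. Let $h\in J_{12}$ be a unit vector. By (2.5) and (2.3),

$$w_{12}\,\langle h,L(|z'|)h\rangle\ge\tfrac12\langle c_1+c_2,P_K(z')\rangle-8\delta\eta\ge3\delta-8\delta\eta.$$

Since $0\le\langle h,L(|z'|)h\rangle\le8\delta$, we get $m_1\ge3/8-\eta>\theta$, contrary to (4.3). So $s_1<1$ and $m_1\ge\theta$. By Lemma 4.1, $c_2$ is positive. Then $\lambda_2\ne-7\delta$, so $s_1>0$ and $m_1=\theta$.

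Now let $2\le j<r$, and assume the claims for $s_1,\dots,s_{j-1}$, $m_1,\dots,m_{j-1}$ and $c_1,\dots,c_j$. In particular $\lambda_{j-1}\ne\lambda_j$.

If $s_j=1$, then $\lambda_{j+1}=\lambda_{j-1}$, and (4.1) gives $w_{j,j+1}=w_{j-1,j}$. Hence $m_j=1-\theta>\theta$, contrary to (4.3). So $s_j<1$ and $m_j\ge\theta$. By Lemma 4.1, $c_{j+1}$ has the sign opposite to that of $c_j$.

If $s_j=0$, then $\lambda_{j+1}=\lambda_j$, and (4.1) gives $w_{j-1,j+1}=w_{j-1,j}$. Lemma 4.1 for the pair $(j-1,j+1)$ then gives $c_{j+1}$ the same sign as $c_j$, which is impossible. So $s_j>0$ and $m_j=\theta$. This completes the induction.

*Step 3: the gaps shrink.* For $2\le j<r$, (4.1) yields

$$w_{j-1,j}=s_jw_{j,j+1}+(1-s_j)w_{j-1,j+1},$$

and the same identity holds for the numbers $1-w$. For either parity of $j$, Step 2 and (4.2) give
$$\theta\ge s_j(1-\theta)-(1-s_j)\eta.$$
Hence $s_j\le4\eta/(1-2\eta)\le5\eta$, and

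$$0<d:=|\lambda_r-\lambda_{r-1}|=14\delta\,s_1\cdots s_{r-1}\le14\delta(5\eta)^{r-2}.\tag{4.4}$$

*Step 4: the Jacobian changes quickly.* Suppose that $r$ is even. Then $\lambda_r>\lambda_{r-1}$, the idempotent $c_r$ is positive, and $c_{r-1}$ is negative. Put $\Delta=c_r-c_{r-1}$, so that $\|\Delta\|^2=2$. By (2.5) and (2.2),

$$\langle\Delta,V\Delta\rangle\ge\|Q(p_+)\Delta\|^2\ge\big(\tfrac34-\tfrac14\big)^2.$$

Hence $\langle\Delta,\nabla\Pi(z)\Delta\rangle\ge\frac14-2\eta$.

Let $\psi(t)=\langle\Delta,\Pi(z-t\Delta)\rangle$ and $T=32\eta d\le d/2$. By (4.1) and (4.2), $\psi(0)=3\eta d$ and $\psi(T)\ge-\eta(d-2T)$. Therefore

$$\psi(0)-\psi(T)\le\big(\tfrac18-2\eta\big)T.$$

By the mean value theorem, some $\tilde z=z-t\Delta$ with $0<t<T$ satisfies $\langle\Delta,\nabla\Pi(\tilde z)\Delta\rangle\le\frac18-2\eta$. The two Jacobians thus differ by at least $1/16$. By (4.4),

$$\|z-\tilde z\|\le32\sqrt2\,\eta d\le128\,\delta(5\eta)^{r-1}.$$

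If $r$ is odd, take $\Delta=c_{r-1}-c_r$ and use $I-\Pi$, $I-V$, $p_-$ and $1-w_{r-1,r}$ in place of $\Pi$, $V$, $p_+$ and $w_{r-1,r}$. The estimates are unchanged. □

The exponent $r-1$ is attained by a Chen-Mangasarian function.

**Proposition 4.3** *Let $g$ be the symmetric kernel with $g''(t)=(1-|t|)_+$. For $0<\eta<1/2$ and $\mu=\delta\eta^{r-1}$,*

$$E(\nabla\Pi_\mu,\delta)\le\eta,\qquad\delta\operatorname{Lip}(\nabla\Pi_\mu)\le6\eta^{1-r}.$$

**Proof.** Here $t_1<1$ and $g(-t_1)\le\eta(1-t_1)$. So (3.5) gives $t_r\le\rho^{r-1}\le\eta^{1-r}$, and Theorem 3.2 gives the first claim.

For the second it suffices to show $\operatorname{Lip}(\nabla\Pi_1)\le6$. We adapt the standard Fourier argument for operator Lipschitz functions [1]. We have $g''(t)=\int\cos(\xi t)\,d\pi(\xi)$, where $\pi$ is the Fejér probability measure. Thus
$$g'(t)=\tfrac12+\int\xi^{-1}\sin(\xi t)\,d\pi(\xi).$$

Let $x=\sin(\xi uz)$ and $y=\cos(\xi(1-u)z)$, with eigenvalues $x_i,y_i$ in a frame of $z$. The operator $4L(x)L(y)-2L(x\circ y)$ has coefficients $x_iy_j+x_jy_i$. By (3.2), the addition formula and the substitution $u\mapsto1-u$,

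$$\nabla\Pi_1(z)=\tfrac12I+\int\frac1\xi\int_0^1\big(4L(x)L(y)-2L(x\circ y)\big)\,du\,d\pi(\xi).$$

As Löwner operators of $z$, the elements $x$, $y$ and $x\circ y$ have Lipschitz constants at most $|\xi|u$, $|\xi|(1-u)$ and $|\xi|$. Also $\|L(x)\|,\|L(y)\|\le1$. The inner integrand is therefore $6|\xi|$-Lipschitz in $z$. □

### 4.2 Maps without symmetry

For $r=2$, the order of the bound in Theorem 4.2 holds for every smoothing.

**Theorem 4.4** *There is an absolute constant $c_0>0$ with the following property. If $r\ge2$, $0<\eta\le1/64$, and $\Pi:\mathcal J\to\mathcal J$ is any continuously differentiable map with $E(\nabla\Pi,\delta)\le\eta$, then*

$$\delta\operatorname{Lip}(\nabla\Pi)\ge c_0/\eta.$$

**Proof.** Rescale so that $\delta=1$, and suppose that $\ell=\operatorname{Lip}(\nabla\Pi)$ is finite. All constants in the $O$-terms below are absolute.

Take a unit vector $h\in J_{12}$ and put $\hat e=c_1+c_2$. For $0\le\varphi\le\pi/2$ and $|t|\le2$, define

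$$c(\varphi)=\cos^2\!\varphi\,c_1+\sin^2\!\varphi\,c_2+\sqrt2\sin\varphi\cos\varphi\,h,\qquad z(\varphi,t)=(22+t)c(\varphi)-22e.$$

Here $c=c(\varphi)$ is a primitive idempotent, and $z$ has the eigenvalues $t,-22,\dots,-22$. Choose a match $(z',V)$ for each such point.

The largest eigenvalue $t'$ of $z'$ satisfies $|t'-t|\le1$, and the others are at most $-21$. Let $u$ be the primitive idempotent belonging to $t'$, and let $\gamma=\langle c,u\rangle$. From

$$t-1\le\langle c,z'\rangle\le(t+1)\gamma-21(1-\gamma)$$

we get $\gamma\ge0.9$. Hence $0.9\le\langle\hat e,u\rangle\le1$.

Subtract a constant from $\Pi$ so that $\Pi(z(0,-2))=0$, and put

$$m(\varphi,t)=\langle\hat e,\Pi(z(\varphi,t))\rangle+3\eta t.$$

Then $\partial_tm\ge\langle\hat e,Vc\rangle+\eta$. There are two cases.

*Case A: $t'\le0$.* Then $V=vQ(u)$ with $0\le v\le1$. So $\partial_tm\ge0.81v+\eta>0$, and

$$\|\nabla\Pi(z)\|\le v+\eta\le2\,\partial_tm.\tag{4.5}$$

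*Case B: $t'>0$.* By (2.5), $\alpha:=\langle c,Vc\rangle\ge0.81$. Since $\|Vc\|^2\le\alpha$, we have $|\langle\hat e-c,Vc\rangle|\le\sqrt{\alpha-\alpha^2}$. Hence $\partial_tm\ge0.4$.

On the edge $t=-2$ we have $V=0$. So on that edge $\Pi=O(\eta)$, $m=O(\eta)$ and $\partial_tm\le5\eta<0.2$. The edge $t=2$ belongs to Case B.

The function $\partial_tm$ is positive and $\sqrt2\,\ell$-Lipschitz in $t$. It is therefore at least $0.2$ on an interval of length $0.2/(\sqrt2\,\ell)$ below each point of Case B. At such a point,

$$m(\varphi,t)-m(\varphi,-2)\ge2\sigma,\qquad\sigma:=\frac1{72\ell}.$$

We must show that $\sigma=O(\eta)$. We may assume that $\sigma>\max_\varphi|m(\varphi,-2)|$, since otherwise we are done. Then the level set $m=\sigma$ is a continuously differentiable graph $t=\tau(\varphi)$, and all points on or below it belong to Case A. By (4.5),
$$|\tau'|=|\partial_\varphi m|/\partial_tm=O(1).$$
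So the curve $\zeta(\varphi)=z(\varphi,\tau(\varphi))$ has speed $O(1)$.

Along this curve, $\nabla\Pi(\zeta)\zeta'=\beta u+O(\eta)$ for some scalar $\beta$. Differentiating $m=\sigma$ gives $\beta\langle\hat e,u\rangle=O(\eta)$. Hence $\nabla\Pi(\zeta)\zeta'=O(\eta)$, and

$$\Pi(\zeta(0))-\Pi(\zeta(\pi/2))=O(\eta).\tag{4.6}$$

On the edge $\varphi=0$ we have $\langle c_1-c_2,u\rangle\ge0.8$. Below the level set, this gives
$$\partial_t\langle c_1-c_2,\Pi\rangle\ge0.8\,\partial_tm-O(\eta).$$
Integrating from $t=-2$, we obtain
$$\langle c_1-c_2,\Pi(\zeta(0))\rangle\ge0.8\sigma-O(\eta).$$
In the same way $\langle c_2-c_1,\Pi(\zeta(\pi/2))\rangle\ge0.8\sigma-O(\eta)$. Adding these inequalities and using (4.6) gives $\sigma=O(\eta)$. □

### 4.3 Operator fields that need not be Jacobians

The shrinking gaps in Theorem 4.2 come from (4.1), which holds because the field is a derivative. Without that requirement the exponential cost disappears.

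**Proposition 4.5** *For $0<\eta<1/2$ and $\delta>0$, there is a field $A$ of symmetric operators with*

$$E(A,\delta)\le\eta,\qquad\delta\operatorname{Lip}(A)\le r\log(1/\eta).$$

**Proof.** Let $\alpha=(r-\frac12)\log\rho$, and choose $\nu$ with $2\nu\sinh\alpha=\delta/2$. Define

$$\vartheta(t)=\begin{cases}2\alpha t/\delta,&|t|\le\delta/2,\\ \operatorname{arsinh}(t/2\nu),&|t|>\delta/2.\end{cases}$$

This function is continuous. It is $(2\alpha/\delta)$-Lipschitz because $\operatorname{arsinh}$ is concave on $[0,\infty)$.

Put $\bar z=2\nu\sinh(\vartheta(z))$ and $A(z)=\nabla\Pi_\nu(\bar z)$, where $\Pi_\nu$ is the CHKS function. Then $\|\bar z-z\|_\infty\le\delta/2$. By Theorem 3.2 and Corollary 3.3(i), $E(\nabla\Pi_\nu,\delta/2)\le\eta$. Hence $E(A,\delta)\le\eta$.

By (3.6),
$$A(z)=\tfrac12\big(I+\tanh L(\vartheta(z))\big).$$
The derivative of $\tanh$ is the Fourier transform of the probability density $\xi/(2\sinh(\pi\xi/2))$. So $\tanh x$ is an average of the functions $\xi^{-1}\sin(\xi x)$, each of which is 1-Lipschitz on symmetric operators in the operator norm [1]. Therefore $\operatorname{Lip}(A)\le\alpha/\delta\le r\log(1/\eta)/\delta$. □

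For $r\ge3$, Theorem 4.4 and Proposition 4.3 leave a gap. We do not know whether a smoothing that is not equivariant can improve on the exponent $r-1$.

## 5 The Regularized Smoothing Function

The algorithm of [14] applies Newton's method to

$$H_{\mu,\varepsilon}(x,y)=\begin{pmatrix}x-\Pi_\mu(x-y)\\F(x)+\varepsilon x-y\end{pmatrix},\qquad\mu>0,\ \varepsilon\ge0.$$

The uniform counterpart of the distance estimated in [14, Theorem 5.3] is

$$E_H:=\sup_{x,y}\ \inf\big\{\|\nabla H_{\mu,\varepsilon}(x,y)-T\|:\ T\in\partial H_{NR}(x',y'),\ \|x'-x\|_\infty+\|y'-y\|_\infty\le\delta\big\}.$$

**Theorem 5.1** *If $F$ and $\Pi_\mu$ are continuously differentiable, then*

$$\sqrt2\,E(\nabla\Pi_\mu,\delta)\le E_H\le\sqrt2\,E(\nabla\Pi_\mu,\delta)+\varepsilon.$$

*In particular, for the CHKS kernel $g$,*

$$0\le E_H-\frac{\sqrt2}{1+g(\delta/\mu)^{2/(2r-1)}}\le\varepsilon.$$

**Proof.** The map $(x,y)\mapsto x-y$ is onto and $F$ is continuously differentiable. Hence the elements of $\partial H_{NR}(x',y')$ are exactly the operators

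$$T=\begin{pmatrix}I-V&V\\ \nabla F(x')&-I\end{pmatrix},\qquad V\in\partial P_K(x'-y').$$

Let $W=\nabla\Pi_\mu(x-y)$. The first block row of $\nabla H_{\mu,\varepsilon}(x,y)-T$ is $(V-W,\ W-V)$, which has norm $\sqrt2\,\|W-V\|$. Since $x'-y'$ lies within distance $\delta$ of $x-y$, the lower bound follows.

For the upper bound, let $(z',V)$ attain the minimum in (1.2) at $z=x-y$, and take $x'=x$ and $y'=x-z'$. The second block row of the difference is then $(\varepsilon I,\ 0)$. The last assertion follows from Corollary 3.3(i). □
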